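# Hardness of separation in natural space formulations of the diameter constrained minimum spanning tree problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known formulations of the diameter constrained minimum spanning tree problem (DMSTP) in the space of edge variables strengthen the jump inequalities by further classes with small coefficients. This paper shows that, for every fixed diameter limit D ≥ 5, no such formulation can be separated in polynomial time unless P = NP, whichever classes are added. More precisely, for every constant K it is NP-hard to distinguish points of the spanning tree polytope that violate a jump inequality from points that satisfy *all* valid inequalities with integer coefficients of absolute value at most K. The same holds for hop-constrained spanning trees with hop limit at least 4. For fixed D ≥ 10 we also prove a dichotomy: a class of valid 0/1 inequalities that is closed under node cloning is either implied by the spanning tree constraints or NP-hard to separate.

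**Keywords:** Integer programming, Diameter constrained trees, Separation, Computational complexity

## 1 Introduction

Let G = (V, E) be a complete graph on n nodes with edge costs $c_e\ge 0$. A spanning tree of G is *feasible* if none of its paths has more than D edges. The diameter constrained minimum spanning tree problem (DMSTP) asks for a cheapest feasible tree.

The layered graph model of Gouveia, Simonetti and Uchoa [11] gives very good linear programming (LP) bounds for this problem, but it needs many variables. Gouveia, Leitner and Ljubić [10] therefore looked for a strong model in the *natural space*, with one variable per edge. They strengthened the jump inequalities of Dahl [6] to circular-jump inequalities, derived generalized, stretched and cut variants, and proved that most of these define facets. They also found exact separation to be very slow. Among their open questions are to find further inequalities, in particular by projecting the layered graph model, and to separate them efficiently.

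Separating jump inequalities for arbitrary nonnegative weights amounts to a minimum length-bounded cut problem. That problem is polynomial for length at most 3 (Mahjoub and McCormick [15]) and NP-hard from length 4 on (Baier et al. [4]). Heuristics for the DMSTP are given by Gruber and Raidl [13]. However, hardness of one class does not settle the matter, because a larger class can be easier to separate. Enlarging the class is how Carr [5] and Letchford [14] obtained polynomial routines for the traveling salesman problem. Hardness results such as those for Chvátal–Gomory cuts [7] and comb inequalities [8] each concern one given class. The question studied here is whether *some* choice of combinatorial inequalities, known or not, gives a tractable natural model of the DMSTP.

**Scientific Contribution.** Our main result (Theorem 1) gives a negative answer, unless P = NP, for every fixed D ≥ 5 and every model that has bounded integer coefficients and implies the jump inequalities. Nothing else is assumed about its inequalities, and the points to be separated satisfy all spanning tree constraints. This covers the full model of [10] and every extension of it with bounded coefficients. If NP does not have quasi-polynomial algorithms, then coefficients as large as $2^{(\log n)^{1-\gamma}}$, for fixed γ > 0, do not suffice either.

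Our second result (Theorem 5) drops the comparison with jumps. For fixed D ≥ 10, every class of valid 0/1 inequalities that is closed under node cloning and cuts off at least one spanning tree is NP-hard to separate. The case D = 4 of the first result and the cases 6 ≤ D ≤ 9 of the second remain open.

We use the following notation. For $M\subseteq E$, let $x(M)=\sum_{e\in M}x_e$ and let χ(M) be the incidence vector of M. Let E(W) be the set of edges with both ends in W. The spanning tree polytope $\mathcal T$ is given by

$$x(E)=n-1,\qquad x(E(W))\le |W|-1\quad(\emptyset\ne W\subset V),\qquad x\ge 0. \tag{1}$$

The convex hull of the feasible trees is denoted by $\mathcal P$, and *valid* means valid for $\mathcal P$.

For a partition $(J_0,\dots,J_{D+1})$ of V into nonempty sets, let J consist of all edges between sets $J_i$ and $J_j$ with $|i-j|\ge2$. A path from $J_0$ to $J_{D+1}$ with at most D edges must use J. This gives the valid *jump inequality*

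$$x(J)\ge 1. \tag{J}$$

An inequality $ax\ge b$ is *K-bounded* if a and b are integral and $|a_e|\le K$ for all e. A *class* is any collection of inequalities, each defined on some complete graph. Its *separation problem* is to decide whether a given rational $x\in\mathcal T$ violates one of its members. A class *implies* (J) if every $x\in\mathcal T$ that satisfies the class also satisfies all jump inequalities. Logarithms are to base 2.

**Outline of the Article.** Section 2 encodes a set partitioning system by a convex combination of spanning trees. Section 3 applies this construction to formulations with bounded coefficients, and Section 4 to classes closed under cloning. Section 5 discusses the layered graph model and approximate separation. Section 6 lists open questions.

## 2 Jump Inequalities and Set Partitioning

We construct a point close to an average of feasible trees. An inequality with small coefficients can cut off this point only if it is tight at most of these trees. The trees are chosen so that tightness forces certain differences of coefficients to solve a given system of equations.

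### 2.1 Systems without Solutions of Small Denominator

A *set partitioning system* has variables $z_i$, $i\in I$, and a nonempty list Q of equations, in which repetitions are allowed. Equation $q\in Q$ has the form

$$z_{i(q,1)}+\dots+z_{i(q,r_q)}=1 \tag{2}$$

with $r_q\ge1$ distinct variables. We say that z has *denominator* δ if δ is a positive integer and δz is integral.

**Lemma 1.** *For every integer K ≥ 1 there are an integer r and a rational μ ∈ (0,1] with the following property. From K and a 3-CNF formula φ of size L one can construct, in time $L^{O(\log 2K)}$, a set partitioning system with all $r_q\le r$ such that:*

1. *if φ is satisfiable, the system has a 0/1 solution;*
2. *otherwise, every vector z ≥ 0 with a denominator δ ≤ 2K fails at least μ|Q| equations.*

*Proof.* See Appendix 1. □

The lemma is a direct consequence of the hardness of label cover. Its underlying idea, that a solution with few nonzero entries gives short lists of labels, is familiar from lattice problems [1] and promise satisfiability [3]. For the rest of this section, fix K and a system produced by Lemma 1.

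### 2.2 Short Trees

The *core* C consists of the following nodes:

- six nodes $s_0,\dots,s_5$;
- a node $u_i$ for every $i\in I$;
- a node $y_{q,h}$ for every $q\in Q$ and $1\le h\le r_q$.

We also write $y_{q,0}=s_4$. A spanning tree on C is *short* if its diameter is at most 5 and every node is within distance 4 of $s_5$.

Let T be the tree on C formed by the path $s_0,s_1,\dots,s_5$, all edges $\{u_i,s_1\}$ and all edges $\{y_{q,h},s_3\}$. This tree is not short. Put

$$\pi(s_0)=\pi(u_i)=s_1,\qquad \pi(y_{q,h})=s_3\ \ (h\ge0),\qquad \pi(s_5)=s_4 .$$

We modify T by three kinds of *exchanges*:

- $[v\to w]$ replaces the edge $\{v,\pi(v)\}$ by $\{v,w\}$, and does nothing if $w=\pi(v)$;
- $[U\to u_i]$ performs $[u_j\to u_i]$ for all $j\ne i$;
- $\langle u,y\rangle$ replaces the edge $\{s_1,s_2\}$ by $\{u,y\}$.

Each equation q receives a list $\mathcal B_q$ of $4r_q+3$ trees. With $y^*=y_{q,r_q}$, the first three are

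$$B=T[s_5\to s_2],\qquad B[y^*\to s_2],\qquad Z=T[y^*\to s_2][s_5\to y^*]. \tag{3}$$

For each $h=1,\dots,r_q$, write $u=u_{i(q,h)}$, $y=y_{q,h}$ and $y'=y_{q,h-1}$. The list also contains the four trees

$$B[U\to u],\qquad B[y'\to y], \tag{4}$$

$$X=T\langle u,y\rangle[s_5\to y],\qquad Y=T\langle u,y\rangle[s_0\to u][U\to u][y'\to y][s_5\to y']. \tag{5}$$

In X, the path from $s_0$ to $s_5$ is $s_0,s_1,u,y,s_5$. In Y it is $s_0,u,y,y',s_5$. Thus both trees use the edge $\{u,y\}$, but at different positions of this path.

**Lemma 2.** *All members of $\mathcal B_q$, and all trees $B[s_0\to u_i]$, are short spanning trees on C.*

*Proof.* Exchanges preserve the number of edges, so it suffices to bound distances.

In the trees (3), every node is within distance 2 of $s_2$.

In Y, the node y is adjacent to u, $s_3$ and y′. The nodes $s_0$, $s_1$ and all $u_j\ne u$ are adjacent to u, the node $s_5$ is adjacent to y′, and the remaining nodes are adjacent to $s_3$. Hence Y, like the trees (3), has diameter at most 4.

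In the trees (4) and in $B[s_0\to u_i]$, every node is within distance 3 of $s_2$, and the nodes at distance 3 lie in a single branch at $s_2$. Since $s_5$ is adjacent to $s_2$, these trees are short.

In X, every node is within distance 2 of one of the adjacent nodes u and y. Since $s_5$ is adjacent to y, this tree is short as well. □

Given a map $f:C\to\{0,\dots,5\}$, call $\{v,w\}$ a *jump edge* if $|f(v)-f(w)|\ge2$.

**Lemma 3.** *Suppose that the system has a 0/1 solution. Then there is a map f, with $f(s_j)=j$ for all j and with values in {1,…,4} on the other core nodes, such that T has no jump edge and every member of every list $\mathcal B_q$ has exactly one.*

*Proof.* Let z be the solution, and let $h_q$ be the unique position with $z_{i(q,h_q)}=1$. Put $f(u_i)=1+z_i$ and

$$f(y_{q,h})=\begin{cases}4&\text{if }h<h_q,\\ 3&\text{if }h=h_q,\\ 2&\text{if }h>h_q.\end{cases}$$

For h = 0 this agrees with $f(s_4)=4$.

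No edge of T is a jump edge. Neither is an edge of the form $\{u_i,u_j\}$, $\{y,y'\}$ or $\{y^*,s_2\}$. On the other hand, $\{s_2,s_5\}$ and $\{y^*,s_5\}$ are jump edges, since $f(y^*)\in\{2,3\}$. This proves the claim for the trees (3) and (4). For the trees (5) there are three cases:

| position | f(u) | f(y) | f(y′) | only jump edge of X | only jump edge of Y |
|---|---|---|---|---|---|
| $h<h_q$ | 1 | 4 | 4 | $\{u,y\}$ | $\{u,y\}$ |
| $h=h_q$ | 2 | 3 | 4 | $\{y,s_5\}$ | $\{s_0,u\}$ |
| $h>h_q$ | 1 | 2 | 2 or 3 | $\{y,s_5\}$ | $\{y',s_5\}$ |

□

### 2.3 The Fractional Point

A *frame* is a forest F with exactly two components, one containing $s_0$ and the other containing $s_5$, that has no further core node. A component may be a single node. Let V consist of the core and the nodes of F. For every spanning tree S on C, the union F ∪ S is a spanning tree on V. Define

$$\varepsilon=\frac{\mu}{4K(4r+3)},\qquad x^F=\varepsilon\,\chi(F\cup T)+\frac{1-\varepsilon}{|Q|}\sum_{q\in Q}\frac1{|\mathcal B_q|}\sum_{S\in\mathcal B_q}\chi(F\cup S). \tag{6}$$

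Then $x^F\in\mathcal T$, and ε depends only on K.

**Lemma 4.** *Suppose that φ is unsatisfiable. Let $ax\ge b$ be a K-bounded inequality that holds for F ∪ S whenever S is short. Then $ax^F\ge b$.*

*Proof.* For a spanning tree S on C, let $\sigma(S)=a(F\cup S)-b$. This is an integer, and it is nonnegative if S is short.

Put $\delta=-\sigma(T)$. If δ ≤ 0, all trees in (6) satisfy the inequality and we are done. So let δ ≥ 1. The tree B is short and arises from T by replacing one edge. Hence

$$\delta\le\sigma(B)-\sigma(T)\le 2K.$$

Define

$$\alpha_i=a_{s_0u_i}-a_{s_0s_1},\qquad \beta(y)=a_{ys_5}-a_{s_4s_5},\qquad z_i=\max\{\alpha_i,0\}/\delta .$$

The vector z is nonnegative and has denominator δ.

We claim that z satisfies equation q whenever σ vanishes on all of $\mathcal B_q$. Each exchange changes σ by an amount that does not depend on the other exchanges performed. In particular, $[s_0\to u_i]$ changes it by $\alpha_i$, and $[s_5\to y]$ changes it by β(y). The claim follows in four steps.

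*Step 1.* Since σ(B) = 0, Lemma 2 gives $\alpha_i=\sigma(B[s_0\to u_i])\ge0$. Hence $z_i=\alpha_i/\delta$ for all i.

*Step 2.* Compare B with the trees (4) and with $B[y^*\to s_2]$. This shows that the exchanges $[U\to u]$, $[y'\to y]$ and $[y^*\to s_2]$ used in $\mathcal B_q$ leave σ unchanged.

*Step 3.* The trees X and Y share the exchange $\langle u,y\rangle$. By Step 2, the equation σ(X) = σ(Y) therefore reads

$$\beta(y_{q,h})=\alpha_{i(q,h)}+\beta(y_{q,h-1}).$$

As $\beta(y_{q,0})=\beta(s_4)=0$, summation gives $\beta(y^*)=\sum_h\alpha_{i(q,h)}$.

*Step 4.* By Step 2, we have $0=\sigma(Z)=-\delta+\beta(y^*)$. Hence $\sum_h\alpha_{i(q,h)}=\delta$, which proves the claim.

By Lemma 1, z fails at least μ|Q| equations. For each of them, some member of $\mathcal B_q$ has σ ≥ 1. Since ε ≤ 1/2, we obtain

$$ax^F-b\ \ge\ -2K\varepsilon+\frac12\cdot\frac{\mu}{4r+3}\ =\ 0 .\qquad\square$$

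## 3 Formulations with Bounded Coefficients

We now state the main result.

**Theorem 1.** *For every integer K ≥ 1 there is an ε > 0 such that, for every fixed D ≥ 5, it is NP-hard to distinguish the following two cases for a given $x\in\mathcal T$:*

- *(a) x violates a jump inequality by at least ε;*
- *(b) x satisfies every K-bounded inequality that is valid for $\mathcal P$.*

*Proof.* Given φ, construct the system of Lemma 1 and its core. Let F consist of the isolated node $s_0$ and a path $s_5,s_6,\dots,s_{D+1}$, which has D − 4 edges. The point $x^F$ can be computed in polynomial time.

Suppose that φ is satisfiable. Extend the map of Lemma 3 by $f(s_j)=j$ for j > 5. The sets $J_j=f^{-1}(j)$ are nonempty and define a jump J. The tree F ∪ T contains no edge of J, and every other tree in (6) contains exactly one. Hence $x^F(J)=1-\varepsilon$.

Suppose that φ is unsatisfiable, and let S be short. A path of F ∪ S inside the core has at most 5 ≤ D edges. Any other path has at most 4 + (D − 4) edges. Thus F ∪ S is feasible, and Lemma 4 applies to every valid K-bounded inequality. □

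In particular, unless P = NP, no polynomial routine can respond to every violated jump inequality with some violated valid K-bounded inequality, even if it may choose that inequality freely. For LP relaxations we obtain the following.

**Theorem 2.** *Fix D ≥ 5 and K ≥ 1. Let $\mathcal C$ be any class of valid K-bounded inequalities that implies* (J). *Then the separation problem of $\mathcal C$ is NP-hard. Optimizing a linear function subject to* (1) *and $\mathcal C$ is NP-hard under Turing reductions.*

*Proof.* In case (a) of Theorem 1 some member of $\mathcal C$ is violated. In case (b) none is. This proves the first claim.

The relaxation is described by inequalities of polynomial encoding length, because a valid member with |b| > Kn is redundant on $\mathcal T$. For such polytopes, separation reduces in polynomial time to linear optimization [12]. □

The circular-jump inequalities of [10] imply (J), and all classes introduced there have coefficients between 0 and D − 1. Theorem 2 therefore applies to the jump model and to the circular-jump model, alone or together with any of the other classes.

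The coefficient bound may also grow with n.

**Theorem 3.** *Fix D ≥ 5 and 0 < γ < 1. Suppose that a polynomial algorithm distinguishes points of $\mathcal T$ that violate a jump inequality from points of $\mathcal T$ that satisfy all valid $2^{(\log n)^{1-\gamma}}$-bounded inequalities. Then every problem in NP can be solved in quasi-polynomial time.*

*Proof.* For a formula of size L, use the reduction of Theorem 1 with $\log K=\lceil(\log L)^{1/\gamma}\rceil$. It runs in quasi-polynomial time, and $\log n=O((\log L)^{1+1/\gamma})$. Hence

$$(\log n)^{1-\gamma}=O\big((\log L)^{1/\gamma-\gamma}\big),$$

which is at most log K for large L. The assumed algorithm then decides satisfiability. □

The construction applies to hop constraints as well. Here a tree is feasible if every node is within H edges of a given root. The jump inequalities are those of partitions $(J_0,\dots,J_{H+1})$ with the root in $J_{H+1}$.

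**Theorem 4.** *Theorems 1–3 also hold for the hop-constrained spanning tree polytope, for every fixed H ≥ 4.*

*Proof.* Use the frame consisting of $s_0$ and the path $s_5,\dots,s_{H+1}$, and take $s_{H+1}$ as the root. If S is short, every node of F ∪ S is within 4 + (H − 4) edges of the root. The rest of the proofs is unchanged. □

For length limits up to 3, the jump inequalities themselves can be separated in polynomial time [15]. Unless P = NP, the bound H ≥ 4 is therefore best possible, and D = 4 is the only diameter limit for which Theorem 1 is undecided.

## 4 Inequalities Closed under Cloning

One could also try to avoid the jump inequalities and use some other class defined by node partitions. We now show that, for 0/1 coefficients and D ≥ 10, this does not help.

Let $ax\ge b$, with a ≥ 0, be an inequality on a node set $V_0$, and let $g:V\to V_0$ be surjective. The corresponding *clone* is the inequality $a'x\ge b$ on V with

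$$a'_{vw}=\begin{cases}a_{g(v)g(w)}&\text{if }g(v)\ne g(w),\\ 0&\text{otherwise.}\end{cases}$$

Thus every node is replaced by a nonempty set of nodes. A class is *closed under cloning* if it contains all clones of its members. Examples are the jump inequalities, the circular-jump inequalities, and the stretched-circular-jump inequalities of [10] with any prescribed numbers of sets.

Clones of a valid inequality are valid. To see this, take a feasible tree on V. Its image under g is a connected graph on $V_0$. Breadth-first search from the image of the central node or central edge gives a feasible tree in this graph. The a-weight of that tree is at most the a′-weight of the original tree. Hence every valid inequality with a ≥ 0 generates a valid class that is closed under cloning.

**Theorem 5.** *Fix D ≥ 10. Let $\mathcal C$ be a class of valid inequalities $ax\ge b$, with $a\in\{0,1\}^E$ and b integral, that is closed under cloning. Then either every member of $\mathcal C$ is valid for $\mathcal T$, or the separation problem of $\mathcal C$ is NP-hard. In the second case it is NP-hard even to distinguish a violation of at least ε from no violation, where ε > 0 is an absolute constant.*

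The class may contain infinitely many unrelated patterns. We control all of them at once by choosing a violating tree with as few nodes far from its root as possible. A count of distant nodes is also used by Golovach et al. [9] to restrict surjective graph homomorphisms.

*Proof.* Suppose that some spanning tree violates a member of $\mathcal C$. Call a node of a rooted tree *deep* if its depth is at least 6. Consider all rooted spanning trees, on any number of nodes, that violate a member of $\mathcal C$. Among them choose a tree $T_0$ with the least number ν of deep nodes. Let $V_0$ be its node set, and let $ax\ge b$ be a member of $\mathcal C$ that it violates. By this choice:

(∗) Every rooted spanning tree with fewer than ν deep nodes satisfies all members of $\mathcal C$ on its node set.

A tree without deep nodes has diameter at most 10 and is feasible, so ν ≥ 1. Choose a node $p_0$ of depth exactly 6 in $T_0$, and let $p_0,p_1,\dots,p_6$ be its path to the root $p_6$.

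We first determine the coefficients along this path. Let $0\le i\le4$ and $i+2\le j\le6$. Replacing $\{p_i,p_{i+1}\}$ by $\{p_i,p_j\}$ increases no depth, and $p_0$ is no longer deep. By (∗),

$$a_{p_ip_j}-a_{p_ip_{i+1}}\ \ge\ b-a(T_0)\ \ge\ 1 .$$

Since all coefficients are 0 or 1, it follows that

$$a_{p_ip_{i+1}}=0,\qquad a_{p_ip_j}=1,\qquad a(T_0)=b-1. \tag{7}$$

Given φ, apply Section 2 with K = 1. Identify $s_0$ with $p_0$ and $s_5$ with $p_5$. All other core nodes, including $s_1,\dots,s_4$, are new. Then $F=T_0\setminus\{\{p_0,p_1\}\}$ is a frame. The tree $T_0$ depends only on $\mathcal C$, so $x^F$ can be computed in polynomial time.

Suppose that φ is satisfiable, and take f from Lemma 3. Define $g(v)=v$ on $V_0$ and $g(v)=p_{f(v)}$ on the core. The two definitions agree at $s_0$ and $s_5$. The corresponding clone $a'x\ge b$ belongs to $\mathcal C$. By (7), an edge inside the core has coefficient 1 exactly if it is a jump edge, and $a'(F)=b-1$. Lemma 3 now gives $a'x^F=b-\varepsilon$.

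Suppose that φ is unsatisfiable, and let S be short. Root F ∪ S at $p_6$. The node $s_5$ has depth 1, so no core node is deep. In particular, $p_0$ is not deep. The proper descendants of $p_0$ in $T_0$ were deep before, and all remaining nodes of $V_0$ keep their depth. Hence F ∪ S has at most ν − 1 deep nodes. By (∗) and Lemma 4, the point $x^F$ satisfies every member of $\mathcal C$. □

Closure under cloning cannot be omitted. The inequalities $x(E\setminus P)\ge n-1-D$, for all paths P with D + 1 edges, cut off every infeasible tree, and for fixed D there are only polynomially many of them. The next theorem shows that the 0/1 hypothesis, and some lower bound on D, are needed as well.

**Theorem 6.** *In each of the following cases there is a class of valid inequalities that is closed under cloning, cuts off some spanning tree, and can be separated in polynomial time:*

1. *D ≥ 2 is fixed and the coefficients lie in {0,1,2};*
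2. *D ∈ {4,5} and the coefficients lie in {0,1}.*

*Proof.* See Appendix 2. □

## 5 Comparison to Extended Formulations

We first consider the layered graph model [11], for even D. Its digraph has an artificial root and a copy of V on each of the layers 0,…,D/2. Arcs lead from the root to layer 0 and from each layer to the next. An LP solution assigns capacities to the arcs, with total capacity 1 leaving the root. For every v ∈ V, these capacities support a unit flow from the root to the copies of v. The value $x_{vw}$ is the total capacity of the copies of (v,w) and (w,v). Let $\mathcal L$ be the projection of the LP relaxation onto x.

**Theorem 7.** *Fix an even D ≥ 6 and K ≥ 1. The class of all K-bounded inequalities that are valid for $\mathcal L$ is NP-hard to separate. In particular, unless P = NP, these inequalities do not describe $\mathcal L$ for all n.*

*Proof.* Since $\mathcal P\subseteq\mathcal L$, the class is valid. By Theorem 2 it suffices to show that it contains (J).

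Fix an LP solution, a jump, and nodes $s\in J_0$ and $t\in J_{D+1}$. Let λ be the capacity from the root to the layer-0 copies of $J_0\cup\dots\cup J_{D/2}$. The unit flows to s and to t both saturate all arcs leaving the root.

An amount λ of the flow to t must raise the index of its set by at least D/2 + 1, using at most D/2 arcs. Hence the arcs that raise the index by at least 2 have total capacity at least λ. In the same way, the flow to s shows that the arcs lowering the index by at least 2 have total capacity at least 1 − λ. These two arc sets are disjoint, so x(J) ≥ 1.

The last claim follows because membership in $\mathcal L$ can be tested by linear programming. □

Thus the whole projection is tractable, while for every K its K-bounded part is NP-hard to separate.

The constant ε of Theorem 1 decreases with K. The following simple rounding argument shows that this is unavoidable unless P = NP.

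**Theorem 8.** *There is a polynomial algorithm that, given $x\in\mathcal T$, D and K, finds a violated valid inequality with coefficients in {0,…,K} whenever some jump inequality is violated by more than (D − 1)/K.*

*Proof.* For each pair of distinct nodes s and t, minimize ℓx over $\ell\in[0,1]^E$, subject to ℓ(P) ≥ 1 for all s–t paths P with at most D edges. These constraints can be separated by the Bellman–Ford recursion, so the LP is solvable in polynomial time [12].

The incidence vector of a jump is feasible for any $s\in J_0$ and $t\in J_{D+1}$. By assumption, some pair therefore has an optimal ℓ with $\ell x<1-(D-1)/K$.

Put $a_e=\lfloor K\ell_e\rfloor$. Every s–t path P with at most D edges has a(P) > K − D. Hence the inequality with coefficients a and right-hand side K − D + 1 is valid. It is violated, since $ax\le K\ell x<K-D+1$. □

## 6 Conclusions

For fixed D ≥ 5, a natural model of the DMSTP cannot have all three of the following properties unless P = NP: bounded integer coefficients, an LP relaxation at least as strong as the jump model, and polynomial exact separation. Any two of them can be obtained. This is shown by the jump model itself, by the inequalities that forbid long paths, and by the unrounded inequalities ℓx ≥ 1 from the proof of Theorem 8. Further classes with small coefficients may well improve the bounds reported in [10], but they cannot remove the worst-case difficulty of separation. Our results do not exclude heuristics that work well in practice.

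Three questions remain open. i) Does Theorem 1 hold for D = 4? Several of our trees have diameter 5, so a different construction is needed. ii) Theorem 5 holds for D ≥ 10 and, unless P = NP, fails for D = 4 and D = 5. What happens for 6 ≤ D ≤ 9? iii) Is there a tractable natural model that implies the jump inequalities and has coefficients polynomial in n?

## References

[1] S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *Journal of Computer and System Sciences*, 54:317–331, 1997.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45:501–555, 1998.

[3] P. Austrin, V. Guruswami, and J. Håstad. (2+ε)-Sat is NP-hard. *SIAM Journal on Computing*, 46:1554–1573, 2017.

[4] G. Baier, T. Erlebach, A. Hall, E. Köhler, P. Kolman, O. Pangrác, H. Schilling, and M. Skutella. Length-bounded cuts and flows. *ACM Transactions on Algorithms*, 7(1), Article 4, 2010.

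[5] R. Carr. Separating clique trees and bipartition inequalities having a fixed number of handles and teeth in polynomial time. *Mathematics of Operations Research*, 22:257–265, 1997.

[6] G. Dahl. Notes on polyhedra associated with hop-constrained paths. *Operations Research Letters*, 25, 1999.

[7] F. Eisenbrand. On the membership problem for the elementary closure of a polyhedron. *Combinatorica*, 19:297–300, 1999.

[8] Y. Finet and V. Drouin-Touchette. Separating comb inequalities is NP-hard. arXiv:2610.09065, 2026.

[9] P.A. Golovach, M. Johnson, B. Martin, D. Paulusma, and A. Stewart. Surjective H-colouring: New hardness results. *Computability*, 8:27–42, 2019.

[10] L. Gouveia, M. Leitner, and I. Ljubić. A polyhedral study of the diameter constrained minimum spanning tree problem. Manuscript, version of June 23, 2014.

[11] L. Gouveia, L. Simonetti, and E. Uchoa. Modeling hop-constrained and diameter-constrained minimum spanning tree problems as Steiner tree problems over layered graphs. *Mathematical Programming*, 128:123–148, 2011.

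[12] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[13] M. Gruber and G.R. Raidl. (Meta-)heuristic separation of jump cuts in a branch&cut approach for the bounded diameter minimum spanning tree problem. In *Matheuristics*, pages 209–230. Springer, 2010.

[14] A.N. Letchford. Separating a superclass of comb inequalities in planar graphs. *Mathematics of Operations Research*, 25:443–454, 2000.

[15] A.R. Mahjoub and S.T. McCormick. Max flow and min cut with bounded-length paths: complexity, algorithms, and approximation. *Mathematical Programming*, 124:271–284, 2010.

[16] H. Nagamochi, K. Nishimura, and T. Ibaraki. Computing all small cuts in an undirected network. *SIAM Journal on Discrete Mathematics*, 10:469–481, 1997.

[17] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27:763–803, 1998.

## Appendix 1: Set Partitioning Systems

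**Proof of Lemma 1**

A *label cover* instance consists of a bipartite graph, label sets Σ and Σ′ for its left and right nodes, and a map $\psi_{vw}:\Sigma\to\Sigma'$ for each edge vw. A labeling *satisfies* the edge vw if $\psi_{vw}$ maps the label of v to the label of w.

We use the following standard consequence of the PCP theorem [2] and the parallel repetition theorem [17]. There is a constant η > 0 such that, from a 3-CNF formula φ of size L and an integer t ≥ 1, one can construct in time $L^{O(t)}$ a label cover instance with these properties:

- the label sets depend only on t, and their sizes lie between 2 and $2^{O(t)}$;
- if φ is satisfiable, some labeling satisfies all edges;
- otherwise, no labeling satisfies more than a fraction $2^{-\eta t}$ of the edges.

Choose $t=\lceil\eta^{-1}\log 4K\rceil$, so that this fraction is at most 1/(4K). Introduce a variable $z_{v,\ell}$ for every left node v and ℓ ∈ Σ, and a variable $z_{w,m}$ for every right node w and m ∈ Σ′. For each edge vw, put the following |Σ′| + 1 equations on the list:

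$$\sum_{m\in\Sigma'}z_{w,m}=1,\qquad \sum_{\ell\in\psi_{vw}^{-1}(m)}z_{v,\ell}+\sum_{m'\ne m}z_{w,m'}=1\quad(m\in\Sigma'). \tag{8}$$

Let r = |Σ| + |Σ′| and μ = 1/(2(|Σ′| + 1)). A labeling that satisfies all edges gives a 0/1 solution.

Conversely, let z ≥ 0 have a denominator δ ≤ 2K and fail fewer than μ|Q| equations. Then more than half of the edges are *good*, meaning that all their equations hold. For a good edge vw, subtracting the equations (8) gives

$$\sum_{\ell\in\psi_{vw}^{-1}(m)}z_{v,\ell}=z_{w,m}\qquad(m\in\Sigma').$$

In particular, $z_{v,\cdot}$ and $z_{w,\cdot}$ are probability distributions.

Label the ends of good edges independently according to these distributions, and label all other nodes arbitrarily. Every positive entry of z is at least 1/δ. A good edge vw is therefore satisfied with probability

$$\sum_{m}z_{w,m}^2\ \ge\ \frac1\delta\sum_m z_{w,m}\ \ge\ \frac1{2K}.$$

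Hence some labeling satisfies more than a fraction 1/(4K) of all edges, and φ is satisfiable. □

## Appendix 2: Tractable Classes

**Proof of Theorem 6**

For $x\in\mathcal T$, every cut has value at least 1. For any fixed k, the cuts of value less than k times the minimum can be listed in polynomial time [16]. In particular, this holds for all cuts of value less than k.

*Case 1.* For a partition $(J_0,\dots,J_{D+1})$ into nonempty sets, let M consist of all edges between different sets. Consider the inequalities

$$x(M)+x(J)\ge D+2 .$$

Each is the sum of (J) and the inequality x(M) ≥ D + 1, which holds for all spanning trees. The class is therefore valid. It is closed under cloning and has coefficients in {0,1,2}.

Every infeasible tree violates a member of the class. Indeed, delete the edges of a path of length D + 1, and take the resulting components, in their order along the path, as the partition. The left-hand side then equals D + 1.

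In a violated inequality, each set $J_i$ defines a cut of value less than D + 2. We list these cuts and test all (D + 2)-tuples of their shores.

*Case 2.* Take three disjoint paths with four nodes each. Give their nine edges coefficient 0, give all other edges on the twelve nodes coefficient 1, and let the right-hand side be 3.

A spanning tree violates this inequality exactly if it consists of the three paths and two connecting edges. Such trees exist. Each has diameter at least 6, because every node of a four-node path has eccentricity at least 2 in that path. The inequality is therefore valid for D ≤ 5, and so is the class of its clones.

A clone divides V into three *parts*, one for each path, and each part into four sets. If the clone is violated, every part defines a cut of value less than 3. We enumerate all such choices of the parts, together with one representative node for each of the twelve sets.

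Moving any other node from an end set of its part to the adjacent middle set increases no coefficient. We may thus assume that all other nodes lie in middle sets. An edge between two of them then has coefficient 0 within a part and coefficient 1 between parts, whichever middle sets they take. Hence each of these nodes can independently take the middle set that minimizes the contribution of its edges to the representatives. This finds a violated clone whenever one exists. □
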